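# Learning Bayesian Networks Almost as Well as the Best Exchangeable Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian scores for learning Bayesian networks depend strongly on the parameter prior when most parent configurations are observed only a few times. We ask how much it must cost not to know the prior. Our benchmark is the best marginal likelihood, chosen with hindsight, among all priors that treat the rows of a conditional probability table exchangeably. For complete discrete data and a variable with a fixed number $r$ of values, we construct one prior whose log marginal likelihood is within $O(N^{(r-1)/(r+1)})$ of this benchmark on every data set of size $N$, however large the table. No probabilistic score has a better worst-case order. The same prior is optimal up to logarithmic factors for each individual set of parent counts. For binary variables the cost is thus of order $N^{1/3}$, whereas factorized NML, and even a common Dirichlet prior tuned with hindsight, can lose an amount linear in $N$. The prior gives a decomposable score, consistent under the usual regularity conditions, and a matching rule for learning the parameters. A polynomial-time variant of the score has the same guarantees up to constants.

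## 1 Introduction

A Bayesian network [1] describes a multivariate distribution by a graph and one conditional probability table per variable. In the Bayesian approach to learning such networks [2], a prior on the tables serves two purposes. Its marginal likelihood is used to choose the graph, and its posterior mean is used to fill in the tables.

The tables grow exponentially with the number of parents, so even a large data set leaves many rows with few observations. The prior then has a strong effect. For the widely used BDeu score [3], the selected graph can change completely with the one hyperparameter [4,5].

Silander, Roos and Myllymäki [6] responded with a minimax approach. Their factorized normalized maximum likelihood (fNML) score and its sequential counterpart (fsNML) have no hyperparameters, and compete in each row with the best *parameter value* in hindsight. They concluded that priors do matter in practice and that a learner needs principled protection against bad ones. Later work has modified the NML score [7], adapted the Dirichlet hyperparameters to the data [8,9], or placed a hyperprior on them [10].

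Avoiding bad priors is only half of the task, because a good prior can be worth a constant number of bits per observation. In this paper we compete with the best *prior* in hindsight. We allow every prior that is exchangeable, meaning that it has no information about which parent configuration is which. It need not be Dirichlet, and the rows need not be independent. It may even know the true table up to the order of its rows.

Although this class is infinite-dimensional, the cost of competing with it is sublinear in the sample size $N$, uniformly in the size of the table. For a binary variable, let $h$ be the largest integer such that $h$ parent configurations occur at least $h^2$ times each. We show that the minimax regret lies between constant multiples of $h$ and of
$$\min\{N^{1/3},\ h\log^2 2N\}.$$
Its largest value over parent data is therefore of order exactly $N^{1/3}$. One prior, independent of $N$ and of the table size, attains the upper bound. We prove the corresponding result for every fixed arity.

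Learning a prior from parallel problems goes back to Robbins [11] and to Kiefer and Wolfowitz [12]. See [13] for binomial populations with equal sample sizes. The closest results in spirit concern a single distribution on a large alphabet with unlabeled symbols. There the redundancy is of order $N^{1/3}$ up to logarithmic factors [14,15], and one can compete with an oracle that knows the distribution up to a permutation [16]. We are not aware of an earlier guarantee of this kind for conditional probability tables, whose rows have arbitrary and unequal sample sizes.

Our proofs borrow local moment matching from the theory of mixtures [17], and permanent estimates from [18,19]. A discretization argument already gives the right exponent with an extra logarithmic factor (Section 4.2). The exact order rests on two further results: a sharp count of the essentially different priors on a row, and a multiplicative form of the finite de Finetti theorem whose loss does not depend on the number of rows.

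Section 2 fixes notation. Section 3 reviews the usual scores, proves the lower bound and introduces the new score. Section 4 treats parameter learning, and Section 5 gives examples. Sections 6 and 7 contain discussion and conclusions. The longer proofs are in the appendices.

## 2 Bayesian Networks

Let $X_1,\dots,X_m$ be discrete variables, where $X_i$ has $r_i\ge2$ values. A structure $G$ is a directed acyclic graph. In it, $X_i$ has a parent set $G_i$ with $q_i$ configurations. The data $D$ is a complete $N\times m$ matrix, $D_i$ is its $i$th column, and $D_{G_i}$ consists of the parent columns.

Most of the paper concerns one variable, so we drop the index $i$ where possible and put
$$d=r-1,\qquad \gamma=\frac{r-1}{r+1}.$$
The parent columns split $D_i$ into sequences $\mathbf x=(x_1,\dots,x_q)$, one per configuration. Their lengths are $N_j=|x_j|$, with $\sum_jN_j=N\ge1$.

A row of the table is a point $\theta$ of the simplex $\Delta$ of distributions on $r$ values. If the value $k$ occurs $n_k$ times in a sequence $x$, we write
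$$P_\theta(x)=\prod_k\theta_k^{n_k},\qquad \hat P(x)=\max_\theta P_\theta(x).$$
A *table prior* $\Pi$ is a distribution on $\Delta^q$, with marginal likelihood
$$P_\Pi(\mathbf x)=P_\Pi(D_i\mid D_{G_i})=\int\prod_{j=1}^qP_{\theta_j}(x_j)\,d\Pi .$$
A *row prior* $\pi$ is a distribution on $\Delta$. We put $P_\pi(x)=\int P_\theta(x)\,d\pi$ and $P_\pi(\mathbf x)=\prod_jP_\pi(x_j)$, which corresponds to drawing the rows independently from $\pi$.

Densities on $\Delta$ are taken with respect to the uniform distribution $\lambda$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

## 3 Model Selection

A score is decomposable if it is a sum of local terms $\log Q(D_i\mid D_{G_i})$. We call it *probabilistic* if $\sum_{D_i}Q(D_i\mid D_{G_i})\le1$ for all parent columns.

### 3.1 Dirichlet scores and factorized NML

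The BDeu score uses the row prior $\mathrm{Dir}(\frac{\alpha}{qr},\dots,\frac{\alpha}{qr})$. The BD1/2 score uses $\mathrm{Dir}(\frac12,\dots,\frac12)$, whose marginal likelihood we denote by $P_{1/2}$. The fNML score [6] is the logarithm of
$$P_{\rm fNML}(\mathbf x)=\prod_j\frac{\hat P(x_j)}{\mathcal C^r_{N_j}},\qquad \mathcal C_n^r=\sum_{|x|=n}\hat P(x).$$
We need two standard estimates [20], which hold uniformly over sequences $x$ of length $n\ge1$:
$$\log\mathcal C_n^r=\frac d2\log n+O(1),\qquad \log\frac{\hat P(x)}{P_{1/2}(x)}=\frac d2\log n+O(1).\tag{1}$$
In all three scores, what is seen in one row has no effect on the other rows.

### 3.2 Exchangeable priors

A table prior is *exchangeable* if it is invariant under permutations of the $q$ rows. This covers independent rows from any row prior, all mixtures of such priors, and priors that tie rows together by a symmetric random partition. Our benchmark is
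$$P^*(\mathbf x)=\max_{\Pi\ \text{exchangeable}}P_\Pi(\mathbf x)
=\max_{\theta_1,\dots,\theta_q}\frac1{q!}\operatorname{per}\big(P_{\theta_l}(x_j)\big)_{l,j}.\tag{2}$$
Here per denotes the permanent. The second expression holds because every exchangeable prior is a mixture of uniformly permuted fixed tables. The *regret* of a local score $Q$ is $\log P^*(\mathbf x)-\log Q(\mathbf x)$.

The difficulty of the problem is governed by the following index of the parent counts:
$$h=\max\{s\in\mathbb N:\ \text{at least } s \text{ configurations have } N_j\ge s^{2/d}\}.$$
Always $1\le h\le N^\gamma$. If $q\ge N^\gamma$, spreading the data evenly over $\lfloor N^\gamma\rfloor$ configurations gives $h\ge cN^\gamma$.

**Theorem 1.** For any parent columns and any probabilistic local score $Q$, there are a child column $\mathbf x$ and a row prior $\pi$ such that
$$\log P_\pi(\mathbf x)-\log Q(\mathbf x)\ge ch .$$

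*Proof.* We use Shtarkov's argument [21]. Take the $s\le h$ most frequent configurations. For each $\mathbf x$, let $\pi[\mathbf x]$ give mass $1/s$ to the maximum likelihood estimate of each of these $s$ rows. Then $P_{\pi[\mathbf x]}(x_j)\ge\hat P(x_j)/s$ for these rows. Since $\pi[\mathbf x]$ does not depend on the other sequences, we can sum those out and obtain
$$\sum_{\mathbf x}P_{\pi[\mathbf x]}(\mathbf x)\ \ge\ \prod_{j\le s}\frac{\mathcal C^r_{N_j}}{s}.$$
By (1), $\mathcal C^r_{N_j}\ge c_0h$ for a constant $c_0\le1$. Also $\mathcal C^r_{N_j}\ge2$. With $s=\max\{1,\lfloor c_0h/2\rfloor\}$, every factor is at least 2. As $Q$ sums to at most one, some $\mathbf x$ has $P_{\pi[\mathbf x]}(\mathbf x)/Q(\mathbf x)\ge2^s$. □

### 3.3 A universal prior

Our main result is that one prior meets this lower bound.

**Theorem 2.** For every $r\ge2$ there are a constant $C_r$ and a distribution $W$ on countably many row priors, independent of $N$ and $q$, with the following properties. Put
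$$P_W(\mathbf x)=\sum_\pi W(\pi)P_\pi(\mathbf x),\qquad R=C_r\min\{N^\gamma,\ h\log^r2N\}.$$
Then, for all $q$, $N$ and $\mathbf x$:

(a) $0\le\log P^*(\mathbf x)-\log P_W(\mathbf x)\le R$;

(b) $\frac13P_{1/2}(\mathbf x)\le P_W(\mathbf x)\le C_{r,q}\,P_{1/2}(\mathbf x)$, where $C_{r,q}$ depends only on $r$ and $q$.

By Theorem 1, the worst-case order $N^\gamma$ cannot be improved. For any given parent columns, the bound is within a factor $C\log^r2N$ of the minimax regret.

The proof uses three results, proved in Appendices B and C. The first counts the essentially different row priors. Its point is that one approximation serves all sample sizes at once. We write $\kappa=2r+2$.

**Theorem 3.** For every $K\in\{1,2,4,\dots\}$ there is a set $\mathcal P_K$ of at most $\exp(CK^d)$ row priors, with densities at most $(1+2K)^\kappa$, such that the following holds. For every row prior $\pi$ there is a $\pi'\in\mathcal P_K$ with
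$$P_{\pi'}(x)\ge e^{-C|x|/K^2}P_\pi(x)\qquad\text{for all finite sequences }x .$$

The second result says that dependence between the rows is worth little. The classical finite de Finetti theorem [22] approximates a small part of an exchangeable sequence in total variation. We need all the rows, and a multiplicative bound.

**Theorem 4.** For all $q$, $N$ and $\mathbf x$, we have $P^*(\mathbf x)\le e^{CN^\gamma}\sup_\pi P_\pi(\mathbf x)$.

The third result handles tables in which few rows have much data.

**Theorem 5.** For all integers $1\le n\le N$ there is a set $\mathcal Q_{n,N}$ of at most $\exp(Cn^{d/2}\log^r2N)$ row priors, with densities at most $(1+2N)^\kappa$, such that the following holds. If $\mathbf x$ has total size $N$ and at most $b$ configurations have $N_j>n$, then some $\pi\in\mathcal Q_{n,N}$ satisfies
$$\log P^*(\mathbf x)-\log P_\pi(\mathbf x)\le Cn^{d/2}\log^r2N+rb\log2N .$$

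*Proof of Theorem 2.* Divide the mass of $W$ into three equal parts.

- The first part goes to $\mathrm{Dir}(\frac12,\dots,\frac12)$.
- The second is divided among the sets $\mathcal P_K$ in proportion to $e^{-K}$.
- The third is divided among the sets $\mathcal Q_{n,N}$ in proportion to $N^{-1}e^{-\log^22N}$.

Within each set the mass is spread uniformly.

The resulting table prior is exchangeable, so $P_W\le P^*$. Choose a power of two $K$ with $N^{1/(r+1)}\le K<2N^{1/(r+1)}$. Apply Theorem 4, and then apply Theorem 3 to every row. The regret is at most
$$CN^\gamma+CN/K^2+CK^d+K+C\ \le\ CN^\gamma .$$

Next take $n=\min\{N,\lfloor(h+1)^{2/d}\rfloor\}$. By the definition of $h$, at most $h$ configurations have $N_j>n$. Moreover $n^{d/2}\le h+1$. Theorem 5 now bounds the regret by $Ch\log^r2N$, including the cost of the mixture weight. This proves (a).

The lower bound in (b) is immediate. The last two parts of $W$ induce a measure on $\Delta^q$ with density at most
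$$C\sum_Ke^{-K}(1+2K)^{\kappa q}+C\sum_Ne^{-\log^22N}(1+2N)^{\kappa q}<\infty .$$
The density of $\mathrm{Dir}(\frac12,\dots,\frac12)$ is bounded away from zero, so the upper bound follows. □

### 3.4 Selecting the structure

Using for each variable the prior of its arity, we obtain the decomposable score
$$\log P_W(D\mid G)=\sum_{i=1}^m\log P_W(D_i\mid D_{G_i}).$$
By Theorem 2(a), it evaluates each structure as if that structure had been given its own best exchangeable prior, up to an error of $R$ per variable.

By Theorem 2(b) and (1), on a fixed set of variables the score differs from fNML by a bounded amount. Its penalty therefore has the BIC form up to $O(1)$ whenever that of fNML does, and it is consistent under the regularity conditions of [6, Theorems 2 and 3].

There is also a finite-sample guarantee. Suppose some test, designed with knowledge of the true prior, separates the true parent set from a rival. Then the score separates them too, at a cost of $e^R$ in one error probability.

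**Theorem 6.** Fix all columns except $D_i$, and let $A$ and $A'$ be two parent sets. Let $D_i$ be drawn from $P_\Pi(\cdot\mid D_A)$, with $\Pi$ exchangeable. Suppose that a set $E$ of columns satisfies $P_\Pi(E\mid D_A)\ge1-\alpha$, and $P_{\Pi'}(E\mid D_{A'})\le\beta$ for every exchangeable $\Pi'$. Then $A'$ scores at least as high as $A$ with probability at most $\alpha+e^R\beta$, where $R$ is computed from $D_A$.

*Proof.* Let $F$ be the part of $E$ on which $A'$ scores at least as high as $A$. Then
$$P_\Pi(F\mid D_A)\le e^RP_W(F\mid D_A)\le e^RP_W(F\mid D_{A'})\le e^R\beta.\qquad\square$$

The sum defining $P_W$ need not be evaluated in order to select a structure. Lemma 1 in Appendix A gives an explicit grid of $O(K^d)$ points of $\Delta$, to which any row prior can be moved at a cost of $r/K^2$ per observation. Take $K=\lceil\sqrt N\rceil$. Let $\hat\pi$ maximize $\log P_\pi(\mathbf x)$ over priors on this grid, to within an additive error of 1. This is a discretized form of the estimator in [12]. Define
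$$Q(\mathbf x)=\max\{\tfrac13P_{1/2}(\mathbf x),\ e^{-R}P_{\hat\pi}(\mathbf x)\}.\tag{3}$$

**Theorem 7.** For fixed $r$, the score (3) is computable in polynomial time and is probabilistic. The conclusions of Theorems 2 and 6 hold for it, with $R$ replaced by $2R+r+1$.

*Proof.* Finding $\hat\pi$ means maximizing a concave function with at most $N$ terms over a simplex of dimension $O(N^{d/2})$. This takes polynomial time.

Since $P_{\hat\pi}\le P^*\le e^RP_W$, we have $\frac13P_{1/2}\le Q\le P_W$. Since $P_W\le\sup_\pi P_\pi\le e^{r+1}P_{\hat\pi}$, we also have $Q\ge e^{-2R-r-1}P^*$. These inequalities give the claims of Theorem 2, and the proof of Theorem 6 goes through with them. □

## 4 Prediction

### 4.1 Parameter selection with the universal prior

Because $W$ does not depend on the sample size, it also gives a rule for learning parameters. Let $\mathbf x+(j,k)$ denote $\mathbf x$ with the value $k$ appended to $x_j$. The posterior mean parameters are
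$$\tilde\theta_{ijk}(D)=\frac{P_W(\mathbf x+(j,k))}{P_W(\mathbf x)} .$$
They define an ordinary Bayesian network with structure $G$. Write $d_t$ for the $t$th data vector and $D^t$ for the first $t$ vectors.

**Theorem 8.** Let $\Pi$ be any joint prior on the tables of $G$ that is invariant under permuting the rows of any one table. For every $D$,
$$\log P_\Pi(D\mid G)-\sum_{t=1}^N\log P\big(d_t\mid G,\tilde\theta(D^{t-1})\big)\le\sum_{i=1}^mR_i ,$$
where $R_i$ is the bound of Theorem 2 for $X_i$. If the tables are drawn from $\Pi$ and the data from the resulting network, then
$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{KL}\Big(P_\Pi(\cdot\mid D^{t-1},G)\,\Big\|\,P(\cdot\mid G,\tilde\theta(D^{t-1}))\Big)\le\sum_{i=1}^mC_{r_i}N^{-2/(r_i+1)} .$$

*Proof.* The product of the predictive probabilities telescopes to $P_W(D\mid G)$. Averaging over independent row permutations of the tables leaves $\Pi$ unchanged, so (2) gives $P_\Pi(D\mid G)\le\prod_iP^*(D_i\mid D_{G_i})$. The first claim follows from Theorem 2. The second follows by taking expectations and using the chain rule for the Kullback–Leibler divergence. □

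The tables of different variables may be dependent under $\Pi$, and the last bound does not involve the numbers of parents.

### 4.2 A simpler prior

We do not know how to compute $\tilde\theta$ efficiently. At the cost of a logarithmic factor in the worst-case bound, one can use an explicit prior instead. Let the grid of Lemma 1 have $M$ points. Draw weights on these points uniformly from the simplex, and then draw the rows independently according to the weights. This is the universal portfolio [23], with grid points as stocks and parent configurations as trading days.

**Theorem 9.** The regret of this prior is at most $rN/K^2+M\log(N+1)$. For $K=\lceil(N/\log2N)^{1/(r+1)}\rceil$, this is $O(N^\gamma\log^{2/(r+1)}2N)$.

*Proof.* Discard the unobserved rows, so that $q\le N$. Given an exchangeable prior, round its rows independently by Lemma 1, at a cost of $rN/K^2$. The result is an exchangeable distribution on sequences of $q$ grid points. It gives each sequence at most the reciprocal of the size of its type class. Our prior gives exactly this amount divided by the number of types, which is at most $(N+1)^M$. □

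The marginal likelihood is the integral of a log-concave function of the weights, and each posterior mean is a ratio of two such integrals. For fixed $r$, they can be approximated in randomized polynomial time [24].

## 5 Examples

We give three examples with a binary variable, whose values we write as 0 and 1. In each of them $h\le2$, so the regret of the new score is $O(\log^2N)$.

### 5.1 Model Selection

Suppose that the true parent set has $N/2$ configurations, each observed twice. In each row, independently, the probability of a 1 is either $0$ or $0.2$, with equal chances. The rival is the empty parent set.

With probability tending to one, fNML and BDeu with fixed $\alpha$ give the empty set a score of $-NH(0.1)+o(N)\approx-0.325N$, where $H$ is the binary entropy. For the true set, both give each pair a probability of at most $1/2$, so their scores are below $-0.346N$. Both therefore choose the wrong set.

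Let $E$ be the event that at most 11% of the values are 1 and at least 1.8% of the pairs are $(1,1)$. The true rates are 10% and 2%, so $E$ fails with exponentially small probability. For independent values with any common probability $p$, the event $E$ is exponentially unlikely: use its first condition if $p\ge0.12$, and its second otherwise. By Theorem 6, the new score chooses correctly except with probability $e^{-\Omega(N)}$.

### 5.2 Prediction

Suppose that each of $q=N/2$ configurations contains two equal values. Both fNML and fsNML give this column probability $(2/5)^q$. BDeu with $\alpha=1$ gives it at least $2^{-q-1}$. So the minimax methods of [6] can lose $\frac N2\log\frac54-\log2$ to BDeu itself.

Tuning a Dirichlet prior does not remove the linear loss. Let each configuration occur four times, and let the proportions of configurations with $0,1,2,3,4$ ones be $(17,4,6,4,17)/48$. The row prior that is uniform on the success probabilities $0,\frac12,1$ reproduces these proportions exactly. Under a $\mathrm{Beta}(a,b)$ prior, the difference between the probabilities of $k+1$ and $k$ ones has the sign of
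$$(4-k)(a-1)-(k+1)(b-1).$$
This changes sign at most once, whereas the differences of our proportions change sign three times. The proportions are therefore at a positive divergence from the closure of the beta-binomial family. Every common Dirichlet row prior, and every hierarchical mixture of such priors, has regret $\Omega(N)$ on these data.

## 6 Discussion — On What Is Left of Priors

Two ordinary priors can give local scores that differ by an amount linear in $N$. Two exchangeable priors that satisfy Theorem 2(a) cannot differ by more than $R$. The construction of $W$ involves arbitrary choices, but their effect on the score is no larger than this bound.

The symmetry assumption cannot be weakened to symmetry in the values of each variable. Suppose a binary variable has $k$ binary parents, and each of the $N=2^k$ configurations occurs once. Take the deterministic table that reproduces the observed column, and randomize it over relabelings of the values and reorderings of the parents. This prior gives the column probability at least $1/(2^{k+1}k!)$. Against such priors, every probabilistic score has worst-case regret at least $N\log2-O(k\log k)$.

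Our results have limits. The arity is fixed, the constants have not been evaluated, and the exponent $\gamma$ approaches one for large arities. We make no claim of likelihood equivalence, and we have not tested the methods empirically. It remains open to close the logarithmic gap for individual parent counts, and to find an efficient parameter rule with worst-case regret $O(N^\gamma)$.

## 7 Conclusions

For variables of fixed arity $r$, not knowing the right exchangeable prior costs $\Theta(N^{(r-1)/(r+1)})$ in log marginal likelihood per variable, in the worst case over parent data. For given parent counts, the cost is determined up to logarithmic factors by the index $h$. One prior attains both bounds and serves for learning both structure and parameters. For structure learning, a polynomial-time score gives the same guarantees up to constants.

## Appendix A: Perturbations and Local Expansions

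We use the Hellinger distance $\rho(\theta,\theta')=\|\sqrt\theta-\sqrt{\theta'}\|\le\sqrt2$, and write $\mathrm{Ball}(\theta,t)$ for its balls in $\Delta$.

A random point $\theta'$ is a *$\delta$-perturbation* of $\theta$ if $\mathbb E\log\theta'_k\ge\log\theta_k-\delta$ for every $k$. By Jensen's inequality, it then satisfies
$$\mathbb E\,P_{\theta'}(x)\ge e^{-\delta|x|}P_\theta(x)\qquad\text{for all }x.\tag{4}$$

For an integer $K\ge1$, let
$$\mathcal L_K=\{a\in\{1,2,\dots\}^r:\ \big|\|a\|-K\big|\le\sqrt r\},\qquad \theta^a_k=a_k^2/\|a\|^2 .$$
The points $\theta^a$ form our grid. Comparing volumes gives $M=|\mathcal L_K|\le CK^d$.

**Lemma 1 (Rounding).** For every $\theta$ there is a random $a\in\mathcal L_K$ with $\|a-K\sqrt\theta\|\le\sqrt r$ such that $\theta^a$ is an $r/K^2$-perturbation of $\theta$.

*Proof.* Put $y=K\sqrt{\theta_k}$. If $y\le1$, set $a_k=1$. Otherwise let $b=\lfloor y\rfloor$, and choose $a_k\in\{b,b+1\}$ so that $\mathbb E\log a_k=\log y$.

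In both cases $\mathbb E\,a_k^2\le y^2+1$. In the second case, this is because linear interpolation of $e^{2s}$ on $[\log b,\log(b+1)]$ has error at most $\frac12(b+1)^2\log^2(1+1/b)\le1$. Hence
$$\mathbb E\log\theta^a_k\ge\log(K^2\theta_k)-\log(K^2+r)\ge\log\theta_k-r/K^2.\qquad\square$$

Call a probability density $g$ on $\Delta$ *$K$-slow* if
$$g(y)\le(1+K\rho(y,y'))^\kappa\,g(y')\qquad\text{for all }y,y'.$$
Such a density is positive and at most $(1+2K)^\kappa$. Mixtures of $K$-slow densities are $K$-slow.

**Lemma 2 (Smoothing).** For every $K\ge1$, every $\theta$ has a $C/K^2$-perturbation with a $K$-slow density $g_\theta$. Moreover, for $t>0$ and $T\ge1$,
$$\lambda(\mathrm{Ball}(\theta,Tt))\le CT^{2r-1}\lambda(\mathrm{Ball}(\theta,t)).\tag{5}$$

*Proof.* We lift the simplex to the unit sphere of $\mathbb C^r$, which removes its boundary. If $z$ is uniform on that sphere, then $y=(|z_k|^2)_k$ has law $\lambda$, and the phases of the $z_k$ are uniform and independent of $y$.

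Let $u=\sqrt\theta$, and draw $z$ with density proportional to $(1+K\|z-u\|)^{-\kappa}$. The normalizing integral is at least $cK^{-(2r-1)}$. The density $g_\theta$ of $y$ is obtained by averaging over the phases. Lifts $z,z'$ of $y,y'$ with equal phases are at distance $\rho(y,y')$, and
$$1+K\|z'-u\|\le(1+K\|z-u\|)(1+K\|z-z'\|).$$
So $g_\theta$ is $K$-slow.

Write $z=\zeta u+\xi$, with $\zeta\in\mathbb C$ and $\xi$ orthogonal to $u$. The law of $z$ is invariant under $\xi\mapsto e^{\mathrm i\psi}\xi$. The mean of $\log|\zeta u_k+e^{\mathrm i\psi}\xi_k|$ over $\psi$ is at least $\log|\zeta u_k|$. Therefore
$$\mathbb E\log y_k\ge\log\theta_k+2\,\mathbb E\log|\zeta| .$$
Where $\|z-u\|\le1$, we have $|\zeta|\ge1-\frac12\|z-u\|^2$, so $-\log|\zeta|\le\|z-u\|^2$. This region contributes to $-\mathbb E\log|\zeta|$ at most
$$CK^{2r-1}\int_0^1t^{2r}(1+Kt)^{-\kappa}\,dt\le C/K^2 .$$
Elsewhere the density of $z$ is at most $CK^{-3}$, and $\log|\zeta|$ is integrable under the uniform law. This proves the first claim.

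The lift of $\mathrm{Ball}(\theta,t)$ is the $t$-neighborhood of the torus lying over $\theta$. Take a maximal $t$-separated subset of this torus. The spherical balls of radius $t/2$ around its points are disjoint and lie in that neighborhood. Those of radius $(T+1)t$ cover the $Tt$-neighborhood. This gives (5). □

For a nonempty sequence $x$ with maximum likelihood estimate $\hat\theta$, put $f_x(\theta)=P_\theta(x)/\hat P(x)$. Since $\mathrm{KL}(\hat\theta\|\theta)\ge\rho(\hat\theta,\theta)^2$,
$$f_x(\theta)\le e^{-|x|\rho(\hat\theta,\theta)^2}.\tag{6}$$

**Lemma 3 (Local expansion).** For every $n\ge1$, the simplex can be partitioned into at most $Cn^{d/2}$ cells, each of positive measure and diameter at most $n^{-1/2}$. For every integer $s\ge1$, each cell carries $s^d$ functions bounded by 1, such that for $1\le|x|\le n$:

(a) on each cell, $f_x$ is within $C2^{-s}$ of a linear combination of these functions whose coefficients have absolute sum at most $C$;

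(b) $f_x\ge\frac12$ on $\mathrm{Ball}(\hat\theta,c/\sqrt n)$.

*Proof.* Let $u_0,e_1,\dots,e_d$ be a real orthonormal basis. For $t\in\mathbb C^d$, put $w=u_0+\sum_lt_le_l$ and
$$F(t)=\frac{\prod_kw_k^{2n_k}}{\hat P(x)\,(1+\sum_lt_l^2)^{|x|}} .$$
For real $t$, this is the value of $f_x$ at the point $(w_k^2/\|w\|^2)_k$. For complex $t$, the numerator has modulus at most $\hat P(x)\|w\|^{2|x|}$. Hence, on the polydisc $|t_l|\le\omega:=(2dn)^{-1/2}$,
$$|F(t)|\le\Big(\frac{1+\|t\|^2}{1-\|t\|^2}\Big)^n\le5 .$$
By Cauchy's estimates, $F(t)=\sum_\nu c_\nu(2t/\omega)^\nu$ with $|c_\nu|\le5\cdot2^{-|\nu|}$.

Take as cells the Voronoi cells of a maximal $\omega/4$-separated subset of $\Delta$. In a cell with center $\theta_0$, use $u_0=\sqrt{\theta_0}$. Its points correspond to real $t$ with $\|t\|\le\omega/2$. The functions $(2t/\omega)^\nu$ with all $\nu_l<s$ satisfy (a).

For (b), take $u_0=\sqrt{\hat\theta}$. Then $F(0)=1$, and $|F(t)-1|\le C\|t\|/\omega$ for $\|t\|\le\omega/2$. □

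## Appendix B: Proof of Theorem 3

By Lemma 2 and (4), any row prior can be replaced by one with a $K$-slow density, at a cost of $C/K^2$ per observation. It remains to cover the $K$-slow priors. We give each a finite signature, and let $\mathcal P_K$ contain one $K$-slow prior for each signature that occurs.

*The signature.* Consider each scale $n\in\{1,2,4,\dots,K^2\}$ in turn. Put
$$\Lambda=2K^2/n\ge2,\qquad\eta=\Lambda^{-C_1},\qquad s=\lceil\log_2(1/\eta)\rceil,$$
where the constant $C_1$ is chosen below. Take the cells and functions of Lemma 3. For a prior $\mu$, and for each cell $B$ and each of its functions $\phi$, record the integers
$$\big\lfloor\eta^{-1}\log\mu(B)\big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac1{\eta\,\mu(B)}\int_B\phi\,d\mu\Big\rfloor .$$

*The number of signatures.* Let there be $L\le Cn^{d/2}$ cells at scale $n$. Call two cells adjacent if their closures meet. The adjacency graph is connected. By slowness, the values of $\log(\mu(B)/\lambda(B))$ on adjacent cells differ by at most $C\log\Lambda$. Some cell has a nonnegative value and some cell a nonpositive one, so all values have modulus at most $CL\log\Lambda$.

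Going through the cells along a spanning tree, we find at most $L(C\eta^{-1}\log\Lambda)^L$ possibilities for the integers of the first kind. There are at most $(C/\eta)^{Ls^d}$ possibilities for those of the second kind. So scale $n$ contributes at most $Cn^{d/2}\log^r\Lambda$ to the logarithm of the number of signatures. Writing $n=2^{-l}K^2$, the total is at most
$$CK^d\sum_{l\ge0}2^{-ld/2}(l+1)^r\le CK^d .$$

*Short sequences.* Let $\mu$ and $\mu'$ have the same signature, and let $n/2<|x|\le n\le K^2$. At scale $n$, the masses of a cell $B$ agree within a factor $e^\eta$, and the integrals of each $\phi$ differ by at most $3\eta\mu(B)$. Lemma 3(a) gives
$$\Big|\int_Bf_x\,d\mu-\int_Bf_x\,d\mu'\Big|\le C\eta\,\mu(B).$$
The left side is also at most $e\,\mu(B)\sup_Bf_x$. Taking the geometric mean, it is at most
$$C\sqrt\eta\,\mu(B)\sup_B\sqrt{f_x}.\tag{7}$$

Slowness, (5) and Lemma 3(b) show that, for $T\ge1$,
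$$\mu\big(\mathrm{Ball}(\hat\theta,T/\sqrt n)\big)\le C(T\Lambda)^C\mu\big(\mathrm{Ball}(\hat\theta,c/\sqrt n)\big)\le C(T\Lambda)^C\int f_x\,d\mu .$$
For an integer $T\ge1$, consider the cells whose distance from $\hat\theta$ lies in $[T-1,T)/\sqrt n$. They are contained in $\mathrm{Ball}(\hat\theta,(T+1)/\sqrt n)$, and (6) gives $\sqrt{f_x}\le e^{-(T-1)^2/4}$ on them. Summing (7) over these cells and then over $T$, we get
$$\Big|\int f_x\,d\mu-\int f_x\,d\mu'\Big|\le C\sqrt\eta\,\Lambda^C\int f_x\,d\mu .$$
The constants here do not depend on $C_1$. Choose $C_1$ so that $C\sqrt\eta\,\Lambda^C\le1/(2\Lambda)$ for all $\Lambda\ge2$. Then
$$P_{\mu'}(x)\ge e^{-1/\Lambda}P_\mu(x)\ge e^{-|x|/K^2}P_\mu(x).$$

*Long sequences.* At scale $n=K^2$ the cells have diameter at most $1/K$. Both densities therefore vary by a factor of at most $2^\kappa$ within a cell, and their cell masses agree within a factor $e$. So $\mu'\ge c\mu$ as measures. For $|x|>K^2$ this gives
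$$P_{\mu'}(x)\ge cP_\mu(x)\ge e^{-C|x|/K^2}P_\mu(x).\qquad\square$$

## Appendix C: Proofs of Theorems 4 and 5

Marginals of an exchangeable prior are exchangeable. We may therefore discard the unobserved rows and assume $q\le N$.

By Sinkhorn's theorem [25], every positive $q\times q$ matrix $U$ can be written as $U_{lj}=\alpha_lV_{lj}\beta_j$, with positive $\alpha_l,\beta_j$ and a doubly stochastic $V$. Let $1=\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $V$, followed by zeros. Part (a) below adapts a bound of Han and Niles-Weed [18] for positive semidefinite matrices.

**Lemma 4.** (a) We have
$$\frac{\operatorname{per}U}{q!}\le\prod_{k\ge2}\frac1{1-\sigma_k}\ \prod_{j=1}^q\Big(\frac1q\sum_lU_{lj}\Big).$$

(b) Suppose the columns fall into at most $k$ classes, and $U_{lj}U_{l'j'}\le\Lambda\,U_{lj'}U_{l'j}$ for all $l,l'$ whenever $j$ and $j'$ are in the same class. Then $\sigma_{k+1}\le1-1/\Lambda$.

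*Proof.* (a) Write $V_{lj}=\sum_k\sigma_kv_k(l)w_k(j)$, with real orthonormal bases $(v_k)$ and $(w_k)$. Let the $z_k$ be independent standard complex Gaussians, and put
$$Y_l=\sum_k\sqrt{\sigma_k}\,v_k(l)z_k,\qquad Z_j=\sum_k\sqrt{\sigma_k}\,w_k(j)z_k .$$
Wick's formula gives $\operatorname{per}V=\mathbb E\prod_lY_l\prod_j\overline{Z_j}$. Both $\sum_l|Y_l|^2$ and $\sum_j|Z_j|^2$ equal $\sum_k\sigma_k|z_k|^2$. By the arithmetic–geometric mean inequality and $\mathbb E|z_k|^{2\nu}=\nu!$,
$$\operatorname{per}V\le q^{-q}\,\mathbb E\Big(\sum_k\sigma_k|z_k|^2\Big)^q=\frac{q!}{q^q}\sum_{\nu_1+\dots+\nu_q=q}\prod_k\sigma_k^{\nu_k}\le\frac{q!}{q^q}\prod_{k\ge2}\frac1{1-\sigma_k}.$$
The same inequality gives $\sum_lU_{lj}\ge\beta_j\prod_l\alpha_l^{V_{lj}}$. Hence $\prod_j\sum_lU_{lj}\ge\prod_l\alpha_l\prod_j\beta_j$, and the right side equals $\operatorname{per}U/\operatorname{per}V$.

(b) The hypothesis also holds for $V$. Summing it over $l'$ gives $V_{lj}\le\Lambda V_{lj'}$ within a class. Let $\bar V$ be obtained by averaging the columns within each class. It is doubly stochastic and has rank at most $k$. The matrix $V-\bar V/\Lambda$ is nonnegative with row and column sums $1-1/\Lambda$. Its operator norm is thus at most $1-1/\Lambda$, and this bounds $\sigma_{k+1}$. □

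*Proof of Theorem 4.* Fix $\theta_1,\dots,\theta_q$ attaining (2), and let $K=\lceil N^{1/(r+1)}\rceil$. Smooth $\theta_l$ by Lemma 2, and round the result by Lemma 1. The resulting grid point has distribution
$$p_l(a)=\int\Pr(a\mid y)\,g_{\theta_l}(y)\,d\lambda(y).$$
All the $p_l$ have the same support, to which we restrict the grid. Applying (4) twice,
$$P^*(\mathbf x)\le e^{CN/K^2}\sum_{a_1,\dots,a_q}\frac{\operatorname{per}(p_l(a_j))_{l,j}}{q!}\prod_jP_{\theta^{a_j}}(x_j).\tag{8}$$

Fix $a_1,\dots,a_q$ and put $U_{lj}=p_l(a_j)$. This matrix has rank at most $M$. If $y$ can be rounded to $a$ and $y'$ to $a'$, then $K\rho(y,y')\le\|a-a'\|+2\sqrt r$. Slowness therefore gives
$$p_l(a)\,p_{l'}(a')\le(1+2\sqrt r+\|a-a'\|)^{2\kappa}\,p_l(a')\,p_{l'}(a).$$
For each $k\ge1$, the set $\mathcal L_K$ splits into at most $k$ classes of diameter at most $C(1+Kk^{-1/d})$. By Lemma 4(b),
$$\sum_{k\ge2}\log\frac1{1-\sigma_k}\le\sum_{k=1}^M2\kappa\log\big(C(1+Kk^{-1/d})\big)\le CM+C\sum_{k\le K^d}\log\frac{K^d}k\le CK^d .$$
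Lemma 4(a) now bounds $\operatorname{per}U/q!$ by $e^{CK^d}\prod_j\bar p(a_j)$, where $\bar p=\frac1q\sum_lp_l$. Substituting into (8), and viewing $\bar p$ as a row prior on the grid,
$$P^*(\mathbf x)\le e^{CN/K^2+CK^d}P_{\bar p}(\mathbf x)\le e^{CN^\gamma}P_{\bar p}(\mathbf x).\qquad\square$$

*Proof of Theorem 5.* Put $\tau=(2N)^{-r}$, and for a row prior $\pi$ let
$$\pi^+=\Big(1-\frac1{2N}\Big)\pi+\frac1{2N}\lambda .$$
The prior $\lambda$ makes all count vectors of a given length equally likely, so $P_\lambda(x)\ge(|x|+1)^{-d}\hat P(x)$. Hence
$$P_{\pi^+}(x)\ge\tau\hat P(x)\qquad\text{for }|x|\le N.\tag{9}$$
We repeatedly use $(1-\frac1{2N})^N\ge\frac12$.

Apply Lemma 3 at scale $n$, with $s=\lceil C\log2N\rceil$ so large that the error in (a) is at most $\tau/(8N^2)$. Extend each function by zero outside its cell. Let $J\le Cn^{d/2}\log^d2N$ be one more than the total number of functions.

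*The set of priors.* Round the integral of each function under $\pi$ to precision $(2N)^{-C}$, and keep one row prior for each outcome. This leaves at most $(2N)^{CJ}$ priors. If $C$ is large enough, the representative $\pi_0$ of $\pi$ satisfies $|P_\pi(x)-P_{\pi_0}(x)|\le\frac{\tau}{2N}\hat P(x)$ for $|x|\le n$. By (9),
$$P_{\pi_0^+}(x)\ge\Big(1-\frac1{2N}\Big)P_{\pi^+}(x)\qquad\text{for }|x|\le n.\tag{10}$$
Let $\mathcal Q_{n,N}$ consist of the priors $\pi_0^+$, smoothed by Lemma 2 with $K=N$. The size and density bounds hold. On data of size $N$, the smoothing lowers the log marginal likelihood by at most $C$.

*Long rows.* In any exchangeable marginal likelihood, bound the factor of each row with $N_j>n$ by $\hat P(x_j)$. By (9), $\pi_0^+$ loses at most $r\log2N$ on each such row. What remains is an exchangeable marginal likelihood of the other rows. So from now on let $\mathbf x$ consist of the rows with $N_j\le n$, and let $q$ be their number. If there are none, we are done.

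*Short rows.* Take $\theta_1,\dots,\theta_q$ attaining (2), and let $\pi$ be their empirical distribution. Put
$$U_{lj}=\Big(1-\frac1{2N}\Big)f_{x_j}(\theta_l)+\frac1{2N}\int f_{x_j}\,d\lambda .$$
Then $P^*(\mathbf x)\le2\,(\operatorname{per}U/q!)\prod_j\hat P(x_j)$.

The entries of $U$ lie in $[\tau,1]$, so Lemma 4(b) with one class gives $\sigma_2\le1-\tau^2$. By Lemma 3, $U$ is entrywise within $\tau/(8N^2)$ of a matrix of rank at most $J$. The scaling from $U$ to $V$ preserves rank and multiplies each entry by $V_{lj}/U_{lj}\le1/\tau$. Therefore $\sigma_{J+1}\le q/(8N^2)\le1/(2N)$.

Lemma 4(a) and (10) now give
$$P^*(\mathbf x)\le4\,\tau^{-2J}P_{\pi^+}(\mathbf x)\le8\,\tau^{-2J}P_{\pi_0^+}(\mathbf x).$$
Since $J\log(1/\tau)\le Cn^{d/2}\log^r2N$, the theorem follows. □
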